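\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\Large\bf A short proof of Lin's theorem on subordination of second order subexponential distributions with finite mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin obtained the second term in the tail of a random sum whose summands are non-negative and second order subexponential with finite mean, and whose number of terms has an exponential moment. Lin also proved a converse for locally long-tailed summands with finite mean and $\overline F^2(x)=o(F(x,x+1])$. We give a short self-contained proof of both statements under the original hypotheses. The expansion comes from a polynomial identity and one convolution limit, which supplies both the termwise asymptotics and the dominating function. The converse is reduced to two summands by an inclusion of events.
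\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent random variables with a common distribution $F$ on $[0,\infty)$ of mean $\mu$, and put $S_0=0$, $S_n=X_1+\dots+X_n$. If $N$ is independent of this sequence and $P(N=n)=p_n$ for $n\ge0$, then $S_N$ has the subordinated distribution
\[
G=\sum_{n=0}^\infty p_nF^{n*}.
\]
Write $\overline F=1-F$, $m_1=EN$ and $m_2=EN(N-1)$. All limits are taken as $x\to\infty$ unless otherwise indicated, and $a(x)\sim b(x)$ means $a(x)/b(x)\to1$. The first order theory goes back to Chistyakov \cite{Ch}: for subexponential $F$, one has $\overline G(x)\sim m_1\overline F(x)$ whenever $E(z^N)$ is analytic at $z=1$.

The error $\overline G-m_1\overline F$ was studied by Omey and Willekens \cite{OW86,OW87} under assumptions on a density of $F$, and by Omey \cite{O94} for certain dominatedly varying tails. For $\mu<\infty$, Lin \cite{Lin} introduced the second order subexponential class $\mathscr S_2$, which requires no density. On this class, and under the same condition on $N$, the error is asymptotic to $\mu m_2F(x,x+1]$. This result and its partial converse form the main theorem of \cite{Lin}, restated below as Theorem \ref{main}. Watanabe \cite{W} later applied it to infinitely divisible laws, and Geng et al.\ \cite{GWY} obtained a related Kesten-type inequality for randomly weighted sums.

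The only earlier proof of the theorem known to us is Lin's, which rests on two propositions and six lemmas. It estimates $\overline{F^{n*}}-n\overline F$ in three separate inductions, one for the limit, one for a uniform bound and one for a lower limit. Each uses a splitting of the convolution integral, and the boundary piece is evaluated by integration by parts.

Our aim is to prove the theorem without these estimates. For the direct part, we use that $\overline{F^{2*}}-2\overline F$ has integral zero over $[0,\infty)$, so that convolution with $F$ leaves its asymptotics unchanged. The lemma which shows this also gives a dominating function, through a truncation taken from Finkelshtein and Tkachov \cite{FT}. For the converse, we work with the event that the sum exceeds $x$ while no summand does. Outcomes with only one large summand already account for the whole second order term. Outcomes with two large summands are therefore negligible, and this gives the defining relation of $\mathscr S_2$ directly.

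Section 2 contains the statements and the sources of the ideas. Section 3 contains the proofs, which quote no result on heavy-tailed distributions.

\section{Main results}

We recall the local classes of Asmussen et al.\ \cite{AFK}. For $0<t<\infty$, one writes $F\in\mathscr L_{\Delta(t)}$ if $F(x,x+t]>0$ for large $x$ and
\[
F(x+y,x+y+t]\sim F(x,x+t]
\]
uniformly for $y$ in bounded intervals. One writes $F\in\mathscr S_{\Delta(t)}$ if in addition $F^{2*}(x,x+t]\sim2F(x,x+t]$. Let $\mathscr L_{loc}$ and $\mathscr S_{loc}$ be the intersections of these classes over all $t\in(0,\infty)$. For $x\in\mathbb R$ set
\[
h(x)=F(x,x+1],\qquad
R_n(x)=\{\overline{F^{n*}}(x)-n\overline F(x)\}\,\mathbf 1_{[0,\infty)}(x),
\]
and for a bounded Borel function $f$ on $\mathbb R$ set
\[
Tf(x)=Ef(x-X_1).
\]

\begin{definition}[Lin \cite{Lin}]
The class $\mathscr S_2$ consists of the distributions $F\in\mathscr S_{loc}$ on $[0,\infty)$ for which $\mu<\infty$ and $R_2(x)\sim2\mu h(x)$.
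\end{definition}

Every $R_n$ can be expressed through $R_2$.

\begin{proposition}\label{ident}
For any distribution $F$ on $[0,\infty)$ and any $n\ge2$,
\begin{equation}\label{Rn}
R_n=\sum_{0\le k<j<n}T^kR_2 .
\end{equation}
\end{proposition}

The next observation shows that $\mathscr S_{loc}$ may be replaced by $\mathscr L_{loc}$ in the definition of $\mathscr S_2$. Lemma 3.4 of \cite{Lin} gives this under the further assumption $\overline F^2=o(h)$.

\begin{proposition}\label{loc}
If $F\in\mathscr L_{loc}$ and $R_2(x)/h(x)$ has a finite limit, then $F\in\mathscr S_{loc}$.
\end{proposition}

\begin{theorem}[Lin {\cite[Theorem 2.1]{Lin}}]\label{main}
(1) Let $F\in\mathscr S_2$ and let $E(z^N)$ be analytic at $z=1$. Then
\begin{equation}\label{exp}
\frac{\overline G(x)-m_1\overline F(x)}{h(x)}\longrightarrow\mu m_2<\infty .
\end{equation}
(2) Let $F\in\mathscr L_{loc}$, $\mu<\infty$ and $\overline F^2(x)=o(h(x))$, and let $p_l>0$ for some $l\ge2$. Then \eqref{exp} implies $F\in\mathscr S_2$.
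\end{theorem}

\begin{remark}
In \cite{Lin}, \eqref{exp} is written as $\overline G-m_1\overline F\sim\mu m_2h$, which likewise presupposes $m_2<\infty$. Part (2) needs no other moment of $N$. Taking $N$ constant recovers Proposition 2.1 of \cite{Lin}, and \eqref{dom} below gives Proposition 2.2 of \cite{Lin}.
\end{remark}

\begin{remark}
Several ingredients have earlier sources. Formula \eqref{Rn} solves the recursion $R_n=TR_{n-1}+(n-1)R_2$ used in \cite{Lin}, and the study of $R_n$ through $R_2$ goes back to Omey and Willekens \cite{OW86,OW87}. Lemma \ref{flat} is essentially Lemma 3.1 of \cite{Lin}. Lemma \ref{conv} is a version for signed functions of a standard convolution rule; compare \cite[Proposition 3]{AFK}. The truncation in Lemma \ref{weight}, and its use in bounding convolution powers, follow \cite[Propositions 2.3 and 2.4]{FT}, where densities are treated. Bonferroni's inequality and Fatou's lemma also appear in Lin's proof of the converse, and sorting outcomes by the number of large summands is a familiar device; see \cite[Proposition 2]{AFK}.
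\end{remark}

\section{Proofs}

We write $\int f$ for the Lebesgue integral over $\mathbb R$. Let $V$ be the space of functions of bounded variation on $\mathbb R$ that vanish on $(-\infty,-1)$. It contains $h$ and $R_2$, and $\int h=1$ by Fubini's theorem. Since $Tf$ is an average of right translates of $f$, the operator $T$ maps $V$ into $V$, preserves inequalities, and satisfies $\int Tf=\int f$ for integrable $f$.

\begin{lemma}\label{flat}
If $F\in\mathscr L_{loc}$, then $F(x+r,x+s]/h(x)\to s-r$ for all real $r\le s$.
\end{lemma}

\begin{proof}
If $s-r=j/q$ with positive integers $j,q$, cut $(x+r,x+s]$ into $j$ intervals and $(x,x+1]$ into $q$ intervals of length $1/q$. Each piece has mass asymptotic to $F(x,x+1/q]$, so the ratio tends to $j/q$. Monotonicity in $s$ gives the general case.
\end{proof}

\begin{lemma}\label{conv}
Let $F\in\mathscr S_{loc}$. If $f\in V$ and $f(x)/h(x)\to c\in\mathbb R$, then $f$ is integrable and
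\begin{equation}\label{rule}
\frac{Tf(x)}{h(x)}\longrightarrow c+\int f .
\end{equation}
\end{lemma}

\begin{proof}
Integrability follows from that of $h$. Relation \eqref{rule} holds for $f=h$, because $Th(x)=F^{2*}(x,x+1]\sim2h(x)$. By Lemma \ref{flat} it holds for $f=\mathbf 1_{[r,s)}$, because then $Tf(x)=F(x-s,x-r]$. Hence it holds for linear combinations of these functions.

For general $f$ and $\varepsilon>0$, choose $A>0$ with $|f-ch|\le\varepsilon h$ on $[A,\infty)$. As $f-ch$ is Riemann integrable on $[-1,A]$, there are linear combinations $\varphi_\pm$ of indicators $\mathbf 1_{[r,s)}$ such that
\[
\varphi_-\le(f-ch)\mathbf 1_{[-1,A)}\le\varphi_+,\qquad\int(\varphi_+-\varphi_-)\le\varepsilon .
\]
The functions $f_\pm=(c\pm\varepsilon)h+\varphi_\pm$ satisfy $f_-\le f\le f_+$ and $\int(f_+-f_-)\le3\varepsilon$. Thus $Tf/h$ lies between the two ratios $Tf_\pm/h$, whose limits $c\pm\varepsilon+\int f_\pm$ are within $4\varepsilon$ of $c+\int f$.
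\end{proof}

\begin{lemma}\label{weight}
Let $F\in\mathscr S_{loc}$ and $z>1$. There is a non-negative $w\in V$, bounded away from zero on each interval $[0,b]$ and equal to $h$ for large $x$, such that $Tw\le zw$ on $\mathbb R$.
\end{lemma}

\begin{proof}
Choose $a>0$ with $h(x+y)\ge h(x)/2>0$ for $x\ge a$ and $0\le y\le1$. For $\delta>0$ put
\[
w_\delta=\delta\,\mathbf 1_{[0,a]}+\min(\delta,h)\,\mathbf 1_{(a,\infty)} .
\]
Since $h(x)\to0$, each $w_\delta$ has all the required properties except possibly the last. As $\int w_\delta\to0$ when $\delta\downarrow0$, we may fix $\eta>0$ with $1+\int w_\eta<z$. By Lemma \ref{conv}, $Tw_\eta\le zw_\eta$ on $(b,\infty)$ for some $b>0$.

Take $\delta=\inf_{[0,b]}w_\eta$ and $w=w_\delta=\min(\delta,w_\eta)$. On $(-\infty,0)$ we have $Tw=0$. On $[0,b]$ we have $Tw\le\delta=w$. On $(b,\infty)$ we have $Tw\le\min(\delta,zw_\eta)\le zw$.
\end{proof}

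\begin{proof}[Proof of Proposition \ref{ident}]
Let $u=\mathbf 1_{(-\infty,0)}$. Then $T^nu(x)=P(S_n>x)$, so $R_n=\{T^n-1-n(T-1)\}u$ on $\mathbb R$. In particular $R_2=(T-1)^2u$. Now use
\[
T^n-1-n(T-1)=(T-1)\sum_{j=0}^{n-1}(T^j-1)=\sum_{0\le k<j<n}T^k(T-1)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{loc}]
For $t>0$ we have $h(x+t)\sim h(x)$, whence
\[
F^{2*}(x,x+t]-2F(x,x+t]=R_2(x)-R_2(x+t)=o(h(x)).
\]
By Lemma \ref{flat}, this is $o(F(x,x+t])$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In both parts $m_1<\infty$, and
\begin{equation}\label{series}
\overline G(x)-m_1\overline F(x)=\sum_{n\ge2}p_nR_n(x),\qquad x\ge0 .
\end{equation}

(1) We have $R_2/h\to2\mu$ and $\int R_2=ES_2-2EX_1=0$. By Lemma \ref{conv}, $T$ preserves this pair of properties, so $T^kR_2/h\to2\mu$ for every $k$. The sum \eqref{Rn} has $n(n-1)/2$ terms, and therefore
\[
R_n(x)/h(x)\to n(n-1)\mu .
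\]
Let $z>1$ and take $w$ from Lemma \ref{weight}. The function $R_2$ is bounded, vanishes on $(-\infty,0)$ and is $O(h)$, so $|R_2|\le Cw$ on $\mathbb R$ for some $C$. Hence $|T^kR_2|\le Cz^kw$, and \eqref{Rn} gives
\begin{equation}\label{dom}
|R_n|\le Cn^2z^nw,\qquad n\ge2 .
\end{equation}
By the assumption on $N$, we can choose $z>1$ with $\sum p_nn^2z^n<\infty$. Since $w=h$ for large $x$, dominated convergence in \eqref{series} yields \eqref{exp}.

\medskip
(2) For $n\ge1$ let $M_n=\max(X_1,\dots,X_n)$ and $D_n(x)=P(M_n\le x<S_n)$. For $x\ge0$, Bonferroni's inequalities give
\[
0\le D_n(x)-R_n(x)=n\overline F(x)-P(M_n>x)\le\tbinom n2\overline F^2(x).
\]
As $\overline F^2=o(h)$ and $m_2<\infty$, it follows from \eqref{exp} and \eqref{series} that
\begin{equation}\label{total}
\sum_{n\ge2}p_nD_n(x)/h(x)\to\mu m_2 .
\end{equation}
Also $D_2-R_2=o(h)$, and $\mu>0$ because $h$ is eventually positive. In view of Proposition \ref{loc}, it remains to show that $D_2/h\to2\mu$.

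Fix $A>0$. For $n\ge2$ write $D_n=I_n+J_n$, where $I_n$ comes from the outcomes in which at most one of $X_1,\dots,X_n$ exceeds $A$, and $J_n$ from those in which at least two do. If $S_n>x\ge nA$, some summand must exceed $A$. So, by symmetry,
\[
I_n(x)=nE\{F(x-S_{n-1},x];\,M_{n-1}\le A\},\qquad x\ge nA .
\]
The integrand is at most $F(x-nA,x]=O(h(x))$. Lemma \ref{flat} and bounded convergence give
\begin{equation}\label{one}
I_n(x)/h(x)\to c_n(A):=nE\{S_{n-1};\,M_{n-1}\le A\},
\end{equation}
and $c_n(A)\uparrow n(n-1)\mu$ as $A\uparrow\infty$.

If the event defining $J_2(x)$ occurs and $X_3,\dots,X_l\le x$, then the event defining $J_l(x)$ occurs. Consequently
\[
p_lF(x)^{l-2}J_2(x)\le p_lJ_l(x)\le\sum_{n\ge2}p_nD_n(x)-\sum_{n\ge2}p_nI_n(x).
\]
By \eqref{total}, \eqref{one} and Fatou's lemma,
\[
\limsup_{x\to\infty}\frac{J_2(x)}{h(x)}\le\varepsilon(A):=\frac1{p_l}\Big\{\mu m_2-\sum_{n\ge2}p_nc_n(A)\Big\}.
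\]
Every limit point of $D_2/h=(I_2+J_2)/h$ thus lies in $[c_2(A),c_2(A)+\varepsilon(A)]$. As $A\to\infty$, monotone convergence gives $c_2(A)\to2\mu$ and $\varepsilon(A)\to0$. Hence $D_2/h\to2\mu$.
\end{proof}

\end{document}
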